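# The Possible Speed-up Curves of Batch Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch active learner obtains $\lambda$ labels per iteration. Rolet and Teytaud bounded its speed-up over a sequential learner, and exhibited classes of VC-dimension $V$ whose speed-up is linear up to $\lambda=V$ and asymptotically logarithmic. This paper asks the inverse question: which functions of $\lambda$ are speed-up curves?

We answer it for every $V\ge2$, up to constants independent of $V$, for deterministic and for randomized learners. For learning to a precision $\epsilon$, the known relations between batch sizes are the only ones. For labeling a finite pool exactly, there is one more. If $M$ labelings are possible and $L_1$ sequential queries suffice, then $L_1/\lambda+2\lceil\log M/\log(2+\lambda)\rceil$ iterations suffice, and both coefficients are optimal. Hence, in bounded VC-dimension, every pool has a speed-up that is first linear and then logarithmic, with a transition governed by $L_1/\log M$.

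## 1 Introduction

When labels come from an expensive oracle that can be run in parallel, the cost of active learning [1] is its number of iterations. Let $L_\lambda$ be the optimal number for batch size $\lambda$. The curve $\lambda\mapsto L_1/L_\lambda$ describes what additional machines can buy.

Rolet and Teytaud [17] proved that a logarithmic speed-up is always available, by querying in advance everything that the next few steps might need. They also bounded $L_\lambda$ from below by counting, and found a linear speed-up until $\lambda=V$ for boxes. This leaves room for many shapes. Can a curve stall and then become linear again? Does its behavior at large batch sizes constrain its behavior at small ones? We settle such questions by describing the set of all curves. The plan is the following:

- Section 2 defines the problems and the curves;
- Section 3 proves necessary conditions on a curve, then constructs a class for every curve that meets them;
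- Section 4 applies the description to two examples;
- Section 5 summarizes.

### State of the art

**Sequential and batch learning.** Sequential query complexity is described, up to logarithmic factors, by the extended teaching dimension [14] and, in the minimax setting, by the star number [13]. Round complexity has been studied for particular classes, such as automata [2], formulas [4] and noisy linear models [11]. Batch policies have also been compared with sequential ones through submodularity [6, 8, 12]. For instance, [12] identifies one of $M$ hypotheses in $r$ rounds at $O(rM^{1/r}\log M)$ times the optimal expected cost, in polynomial time. Parallel query complexity of Boolean functions is studied in [5, 15]. We know of no earlier description of the possible curves.

**Traversing a tree by blocks.** A sequential learner is a tree, so one can parallelize it by querying a connected block of $\lambda$ nodes at each iteration. The layouts of Demaine, Iacono and Langerman [7], which are optimal in the worst case, then give
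$$O\left(\frac{L_1}{\lambda}+\frac{\log M}{\log(2+\lambda\log M/L_1)}+1\right)$$
iterations. Theorem 1 improves this by a factor of up to $\log\lambda/\log\log\lambda$. It adapts the blind search in the String B-tree of Ferragina and Grossi [9], whose cost has the same form as our bound, itself reminiscent of Brent's theorem [3].

Our main result is the converse, Theorem 4. Its constructions use pointer chasing [16], an encoding argument in the spirit of [10], and the device of offering two routes to the same answer, as in [5].

## 2 Framework

Logarithms are in base 2. A *problem* consists of a class $\mathcal F\subset\{0,1\}^D$ of VC-dimension at most $V$, where $V\ge1$, a probability $P$ on $D$, and a precision $\epsilon\ge0$. At each iteration, an algorithm with batch size $\lambda$ chooses at most $\lambda$ points of $D$ and receives their labels under the target $f^*\in\mathcal F$. When it stops, it must output some $f$ with $P(f\ne f^*)\le\epsilon$. Its *transcript* is its sequence of queries and answers. As in [17], internal computation is free.

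$L_\lambda$ is the least worst-case number of iterations of a deterministic algorithm. $R_\lambda\le L_\lambda$ is the same quantity for randomized algorithms that succeed with probability at least $2/3$ on every target. We only consider these quantities when they are finite and nonzero. The *speed-up* is $S(\lambda)=L_1/L_\lambda$.

A problem is *exact* if $D$ is finite, $P$ is uniform and $\epsilon=0$. This is the task of labeling a whole pool. We then write $M=|\mathcal F|\ge2$.

The VC-dimension enters through the function
$$\kappa(\lambda)=V\log(1+\lambda/V),\qquad \log(1+\lambda)\le\kappa(\lambda)\le\tfrac32\lambda .$$
By Sauer's lemma [18], $\lambda>V$ points have at most $(e\lambda/V)^V\le(1+\lambda/V)^{2V}$ labelings. If $\lambda\le V$, they have at most $2^\lambda\le2^{\kappa(\lambda)}$. Therefore, for a deterministic algorithm with $t$ iterations,
$$\text{number of transcripts}\ \le\ 4^{\,t\,\kappa(\lambda)}.\tag{1}$$

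A *curve* is a function $g:\{1,2,\dots\}\to[1,\infty)$. For $A\ge1$, it is *$A$-regular* if
$$g(\lambda)\le A\max(1,\mu/\lambda)\,g(\mu)\qquad\text{for all }\lambda,\mu.\tag{2}$$
The curves $L$ and $R$ are 2-regular, since a batch of size $\mu$ splits into $\lceil\mu/\lambda\rceil$ batches of size $\lambda$. Constants in $O(\cdot)$ are absolute. Those in $O_A(\cdot)$ and $\Theta_A(\cdot)$ depend on $A$ only.

## 3 Decision Trees and Speed-up Curves

The necessary conditions come from the following simulation.

**Theorem 1 (Simulation with additive overhead).** *Let $\mathcal A$ be a deterministic sequential algorithm with $m$ transcripts on $\mathcal F$, making $n(f)$ queries on target $f$. For each $\lambda$, some algorithm with batch size $\lambda$ recovers the transcript of $\mathcal A$ on every $f\in\mathcal F$ within*
$$\frac{n(f)}{\lambda}+2\left\lceil\frac{\log m}{\log(2+\lambda)}\right\rceil$$
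*iterations.*

**Remark.** The simulation first asks only the queries at which $\mathcal A$ has two large sets of continuations. It guesses the answers in between, and checks the guesses afterwards with full batches.

**Proof:** Delete the queries of $\mathcal A$ whose answer is implied by the preceding answers. What remains is a binary tree with $m$ leaves, in which every internal node has two children. The target determines a branch, of length at most $n(f)$.

We work in phases. A phase starts at an internal node $a$ known to be on this branch. Call a node of the subtree of $a$ *heavy* if it has more than a fraction $1/(2+\lambda)$ of the leaves of that subtree. The heavy nodes form a tree rooted at $a$, with at most $\lambda+1$ terminal nodes. So there are at most $\lambda$ *forks*, meaning nodes with two heavy children.

- Query all forks in one iteration.
- Define a path $\pi$ from $a$. At a fork, follow the answer. At a node with one heavy child, go to that child. Stop at a node with no heavy child.
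- Query the internal nodes on $\pi$ from the top, $\lambda$ at a time. Stop when the answers reveal the first node $a'$ of the target's branch below $a$ that is a leaf or is not heavy.

By induction from $a$, every heavy node of the target's branch lies on $\pi$. So $a'$ is found, and if it is $d$ levels below $a$, the phase takes at most $1+\lceil d/\lambda\rceil\le2+d/\lambda$ iterations. Unless $a'$ is a leaf, the next phase starts there.

The values of $d$ sum to at most $n(f)$. If a phase starts after $p$ others, then $2\le m/(2+\lambda)^p$. Hence there are at most $\lceil\log m/\log(2+\lambda)\rceil$ phases. □

**Theorem 2 (Necessary conditions).** *Let $g$ be the curve $L$ or the curve $R$ of a problem. Then $g$ is 2-regular, and*
$$g(\lambda)\le 2+5\,\frac{g(\mu)\,\kappa(\mu)}{\log(1+\lambda)}\qquad\text{for all }\mu\le\lambda.\tag{3}$$
*If the problem is exact, then moreover $g(1)\le M$ and, for all $\lambda$,*
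$$\frac{\log M}{3\kappa(\lambda)}\ \le\ g(\lambda)\ \le\ \frac{g(1)}{\lambda}+2\left\lceil\frac{\log M}{\log(2+\lambda)}\right\rceil.\tag{4}$$

**Remark.** Eq. 3 and the left side of Eq. 4 are essentially Theorems 2 and 1 of [17], with the sharp form of Sauer's lemma. The right side of Eq. 4 is the additional condition. Set $\rho=L_1/\log M$. Since $L_\lambda\ge\max(1,L_1/\lambda)$ and $\kappa(\lambda)\le V\log(1+\lambda)$, Eq. 4 gives, for every exact problem,
$$\tfrac16\min\{\lambda,\ \rho\log(1+\lambda),\ L_1\}\ \le\ S(\lambda)\ \le\ \min\{\lambda,\ 3V\rho\log(1+\lambda),\ L_1\}.\tag{5}$$
Thus, for bounded $V$, the two numbers $L_1$ and $M$ determine the whole curve up to a constant.

**Proof:** Consider $g=L$ first. An optimal algorithm with batch size $\mu$ can be run sequentially. It then makes at most $\mu g(\mu)$ queries, and $\log m\le2g(\mu)\kappa(\mu)$ by Eq. 1. Theorem 1 gives
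$$g(\lambda)\le\frac{\mu}{\lambda}\,g(\mu)+2+\frac{4g(\mu)\kappa(\mu)}{\log(2+\lambda)}.$$
For $\mu\le\lambda$, concavity gives $\mu/\lambda\le\log(1+\mu)/\log(1+\lambda)\le\kappa(\mu)/\log(1+\lambda)$. Eq. 3 follows.

In an exact problem, each query can be chosen to eliminate a function, so $g(1)\le M$. A deterministic algorithm has at most $M$ transcripts, so Theorem 1 gives the right side of Eq. 4. A correct one has exactly $M$, so Eq. 1 gives the left side.

For $g=R$, apply the simulations to each value of the random seed, which preserves the output. For the left side of Eq. 4, some seed succeeds on at least $2M/3$ targets. Hence $\log M\le1+2g(\lambda)\kappa(\lambda)\le3g(\lambda)\kappa(\lambda)$. □

**Theorem 3 (The coefficients are optimal).** *In the upper bound on $L_\lambda$ in Eq. 4, neither of the coefficients 1 and 2 can be decreased, even if the other is increased, and even for $V=1$.*

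**Proof:** For the first coefficient, fix $\lambda$ and take $M\to\infty$ singletons. Then $L_1=M-1$ and $L_\lambda\ge L_1/\lambda$.

For the second, let $q\ge4$ be even and $\lambda=q^2/4$. The targets are the words of length $T$ on $q$ letters. The points are the nonempty words of length at most $T$, and a point has label 1 iff it is a prefix of the target. Then $V=1$, $L_1\le qT$ and $\log M=T\log q$.

After $t<T$ iterations, an adversary holds a word $u$ of length $t$ with two properties:

- a queried word has received label 1 iff it is a prefix of $u$;
- at most $q/2$ queried words strictly extend $u$.

For at least $q/2$ letters $a$, no queried word begins with $ua$. For one of these, at most $\lambda/(q/2)=q/2$ words of the next batch begin with $ua$. The adversary moves to this $ua$ and answers accordingly, which preserves both properties.

After $T-1$ iterations, at least $q/2\ge2$ targets remain consistent, so $L_\lambda\ge T$. For $T=q\to\infty$, we have $L_1/\lambda\le4$ and $\log M/\log(2+\lambda)\sim T/2$. □

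We come to the main result: Theorem 2 lists all the constraints.

**Theorem 4 (Every admissible curve occurs).** *Let $V\ge2$, and let $g$ be an $A$-regular curve.*

*(i) Suppose that, for some $H\ge1$, we have $g(1)\le2^H$ and*
$$\frac{H}{A\,\kappa(\lambda)}\le g(\lambda)\le A\left(1+\frac{g(1)}\lambda+\frac H{\log(1+\lambda)}\right)\qquad\text{for all }\lambda.\tag{6}$$
*Then there is an exact problem of VC-dimension at most $V$, with $\log M=\Theta_A(H)$, such that $L_\lambda$ and $R_\lambda$ are both $\Theta_A(g(\lambda))$ for all $\lambda$.*

*(ii) Suppose instead that*
$$g(\lambda)\le A\left(1+\frac{g(\mu)\,\kappa(\mu)}{\log(1+\lambda)}\right)\qquad\text{for all }\mu\le\lambda.\tag{7}$$
*Then there is a problem of VC-dimension at most $V$, with $D$ finite and $\epsilon>0$, such that $L_\lambda$ and $R_\lambda$ are both $\Theta_A(g(\lambda))$ for all $\lambda$.*

**Remark.** A single class works for all batch sizes, and the constants do not depend on $V$. We build blocks that need about $T$ iterations at one prescribed batch size, and are as easy as possible at all the others. A union of blocks then traces the curve. The lower bounds on the blocks must not lose any logarithmic factor.

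Put $v=\lfloor V/2\rfloor$, so that $2v\le V\le3v$ and
$$\kappa(\mu)\le3v\log(1+\mu/v).\tag{8}$$
Below, the *dimension* of a class is its VC-dimension after the null function has been added to it.

**Chains.** Let $\Sigma=\{0,1\}^b$ and $q=2^b$. Cut each symbol of $\Sigma$ into $w=\min(v,b)$ pieces of at most $\lceil b/w\rceil\le2b/w$ bits. Read as integers, these pieces are its *digits*.

The *chain* of length $T$ has a point $(u,i,\theta)$ for each word $u$ over $\Sigma$ with $0\le|u|<T$, each $1\le i\le w$ and each integer $1\le\theta<q$. A word $s\in\Sigma^T$ gives this point label 1 iff $u$ is a prefix of $s$ and the $i$-th digit of $s_{|u|+1}$ is at least $\theta$.

**Lemma 1 (Reading a chain).** *A chain has dimension at most $v$. With batch size $\mu$, the word $s$ can be found within $T(1+12b/\kappa(\mu))$ iterations.*

**Proof:** Take two points of a shattered set. Both can have label 1, so one of their words $u$ is a prefix of the other. If the lengths differed, a label 1 at the longer word would determine the other label. So the words are equal. The indices $i$ then differ, since two thresholds on one digit are not shattered. The set therefore has at most $w\le v$ points.

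Read the symbols in order. Once the preceding symbols are known, each digit is a threshold search.

- If $\mu<w$, bisecting all digits takes at most $\lceil w/\mu\rceil\lceil b/w\rceil\le4b/\mu\le6b/\kappa(\mu)$ iterations.
- If $\mu\ge w=b$, one iteration suffices.
- If $\mu\ge w=v$, give $p=\lfloor\mu/v\rfloor$ queries to each digit. This takes at most $1+2b/(v\log(1+p))$ iterations, and $\kappa(\mu)\le6v\log(1+p)$ by Eq. 8. □

In the next two lemmas, $\lambda$ is a power of 2, $T\ge1$ and $q=4\lambda$. Thus $b\le2\log(1+\lambda)$.

**Lemma 2 (Block for exact problems).** *There is a class $\mathcal E(\lambda,T)$ of $q^T$ functions, of dimension at most $V$, whose exact problem satisfies $R_\lambda\ge T/2$ and, for all $\mu$,*
$$L_\mu=O\left(1+T\min(1,\lambda/\mu)+\frac{T\log(1+\lambda)}{\kappa(\mu)}\right).\tag{9}$$

**Proof:** The functions are indexed by $s\in\Sigma^T$. Partition the $T$ positions into $r=\min(v,T)$ groups of size at most $\lceil T/r\rceil\le2T/r$. Each group extracts a subword of $s$, called a *strand*.

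The domain consists of the chain of length $T$, together with one point for each strand and each nonempty word $u$ no longer than that strand. Such a point has label 1 iff $u$ is a prefix of the strand. Two points of one strand are never shattered, so the dimension is at most $v+r\le V$.

*Upper bound.* With $rq^k$ queries, one reads the next $k$ symbols of every strand.

- If $\mu<rq$, take $k=1$. This uses at most $\lceil rq/\mu\rceil\lceil T/r\rceil\le16T\lambda/\mu$ iterations.
- If $\mu\ge rq$ and $r=T$, one iteration suffices.
- If $\mu\ge rq$ and $r=v$, take $k=\lfloor\log(\mu/v)/b\rfloor\ge\log(\mu/v)/(2b)$. Since $\mu/v\ge4$, Eq. 8 gives $\kappa(\mu)\le6v\log(\mu/v)$. So at most $1+24Tb/\kappa(\mu)$ iterations are used.

Reading the chain when $\mu\le\lambda$, and the strands otherwise, gives Eq. 9.

*Lower bound.* Each point has a *guard*: the condition that its word $u$ is a prefix of $s$, or of the relevant strand. A guard prescribes the symbols of $s$ at certain positions. A point whose guard is false has label 0.

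Fix a deterministic algorithm with batch size $\lambda$ and $t<T/2$ iterations. We encode its transcript on $s$, using a set $I$ of disclosed positions that is initially empty. For each iteration:

1. Scan the queries in order. If the guard of a query is true and involves a position outside $I$, *mark* the query and add the positions of its guard to $I$.
2. If some position is still outside $I$, *write down* the symbol of $s$ at the first such position, and add that position to $I$.

The code consists of the indices of the marked queries, among at most $\lambda t$, and the list of written symbols.

The code determines the transcript. Indeed, suppose that a decoder knows the transcript before an iteration, the set $I$, and the symbols of $s$ on $I$. It then knows the queries, and it can reproduce both steps from the code. After step 1, a queried guard is true iff its positions all lie in $I$ and it matches the known symbols. This gives all labels except those of chain points with a true guard. For such a point, positions $1,\dots,|u|$ lie in $I$ after step 1. So position $|u|+1$ lies in $I$ after step 2, and this label is known too.

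Each mark and each written symbol enlarges $I$. A code with $h$ marks therefore has $h\le T$ and at most $\min(t,T-h)$ symbols, and we pad its list to that length. Since $q\ge4$,
$$q^{\min(t,T-h)}\le q^{T-h}\,4^{\,t-(T-h)}.$$
The number of transcripts is thus at most
$$\sum_{h=0}^{T}\binom{\lambda t}{h}q^{\min(t,T-h)}\ \le\ q^T4^{t-T}\left(1+\frac4q\right)^{\lambda t}\ \le\ q^T4^{t-T}e^{t}\ \le\ q^T4^{2t-T}\ \le\ \frac{q^T}4 .$$
The algorithm is correct on at most one target per transcript, hence on at most a quarter of the targets. Averaging over random seeds gives $R_\lambda\ge T/2$. □

**Lemma 3 (Block for general problems).** *There is a finite class $\mathcal E'(\lambda,T)$ of dimension at most $V$, and a subset $Z$ of its domain, such that the task of labeling $Z$ satisfies $R_\lambda\ge T/3$ and, for all $\mu$,*
$$L_\mu=O\left(T+\frac{T\log(1+\lambda)}{\kappa(\mu)}\right),\qquad L_\mu\le\lceil4T\lambda/\mu\rceil.\tag{10}$$

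**Proof:** Choose $Z\subset\Sigma^T$ with $|Z|=qT$, which is possible because $qT\le q^T$. The domain is the disjoint union of $Z$ and a chain of length $2T$. The functions are indexed by $(s,z)\in\Sigma^T\times Z$. The chain is labeled by the concatenation $sz$, and $z$ is the only point of $Z$ with label 1.

The dimension is at most $v+1\le V$. The task is to find $z$. One can read the chain or query all of $Z$, which gives Eq. 10.

Fix a deterministic algorithm with batch size $\lambda$ and $t<T/3$ iterations, and draw $(s,z)$ uniformly. Run the algorithm against a modified oracle that answers 0 on $Z$ and on chain points with $|u|\ge T$, and is truthful elsewhere. This run depends on $s$ only.

In a given batch, consider the chain points with $|u|<T$ whose word $u$ is a prefix of $s$. The longest such word, if there is one, and the symbol following it determine all the modified answers. A batch thus has at most $1+\lambda q\le q^2$ outcomes. Over all $s$, at most $\lambda tq^{2t}\le q^{3t}/4$ points are ever queried. Two estimates follow.

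- The run queries a chain point whose word begins with $s$ with probability at most $q^{3t-T}/4\le1/16$.
- As $z$ is independent of the run, it is queried or output with probability at most $(\lambda t+1)/(qT)\le1/12+1/4$.

If neither event occurs, the true run coincides with the modified run and fails. The success probability is therefore below $1/2$. Averaging over seeds gives $R_\lambda\ge T/3$. □

**Unions.** Take $J\ge3$ nonempty classes on disjoint domains, each with its own task, and add one *flag* point to each domain. Extend every function of class $j$ by 1 on its own flag and by 0 on all other new points. The task of the *union* is to find $j$ and to solve task $j$. Write $L^j$ and $R^j$ for the complexities of task $j$.

**Lemma 4 (Curve of a union).** *If each class has dimension at most $V$, then the union has VC-dimension at most $V$, and*
$$\max\Big(\frac J{3\mu},\ \max_jR^j_\mu\Big)\le R_\mu\le L_\mu\le\lceil J/\mu\rceil+\max_jL^j_\mu .$$

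**Proof:** A shattered set can be labeled entirely by 1, so it lies in one domain. It cannot contain both the flag and another point, since label 0 on the flag forces label 0 on that point. This bounds the VC-dimension.

For the upper bound, query the flags first. Restricting the target to class $j$ gives $R_\mu\ge R^j_\mu$.

Finally, fix one function in each class and draw the target uniformly among these. When all answers are 0, a deterministic algorithm with $t$ iterations visits at most $\mu t$ domains and outputs one index. It therefore succeeds with probability at most $(\mu t+1)/J$. Success probability $2/3$ requires $\mu t\ge2J/3-1\ge J/3$. □

**Proof of Theorem 4:** In case (i), set $H_\lambda=H$. In case (ii), set $H_\lambda=\min_{\mu\le\lambda}g(\mu)\kappa(\mu)$. In both cases,
$$g(\lambda)\le A\left(1+\frac{g(1)}{\lambda}+\frac{H_\lambda}{\log(1+\lambda)}\right)\quad\text{and}\quad H_\lambda\le A\,g(\mu)\,\kappa(\mu).\tag{11}$$
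The second inequality holds for all $\mu$ in case (i), and for $\mu\le\lambda$ in case (ii).

*Construction.* Let $J=\lceil3Ag(1)\rceil$ and, for $j\ge0$,
$$\lambda_j=2^j,\qquad T_j=\left\lfloor\min\left(g(\lambda_j),\ \frac{H_{\lambda_j}}{\log(1+\lambda_j)}\right)\right\rfloor .$$
Eq. 11 with $\mu=1$ gives $H_\lambda<J$. Hence $T_j=0$ for $j\ge J$.

Form the union, over $0\le j<J$, of the blocks $\mathcal E(\lambda_j,T_j)$ in case (i), or of the blocks $\mathcal E'(\lambda_j,T_j)$ in case (ii). A block with $T_j=0$ is a single function, with nothing to find. In case (i), add one more class: the exact problem for a chain of length 1 with $b=\lceil H\rceil$. By Lemma 4, the VC-dimension is at most $V$.

In case (i), the task of the union is an exact problem. Each of its classes has at most $4^H$ functions, the last has at least $2^H$, and there are $J+1\le5A2^H$ classes. Hence $H\le\log M\le3H+\log(5A)$.

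In case (ii), let $P$ be uniform on the flags and the sets $Z$, say $n$ points in all, and let $\epsilon=1/(2n)$. Reaching precision $\epsilon$ means labeling these points correctly, which is the task of the union. This remains true if a mass $1/(4n)$ is moved to the other points, so $P$ may also be given full support.

*Upper bound.* Fix $\mu$. Regularity gives $g(1)/\mu\le Ag(\mu)$, so the flags cost $O_A(g(\mu))$ iterations. It also gives
$$T_j\min(1,\lambda_j/\mu)\le Ag(\mu).$$
Eq. 11 gives
$$T_j\log(1+\lambda_j)/\kappa(\mu)\le Ag(\mu),$$
for all $\mu$ in case (i) and for $\mu\le\lambda_j$ in case (ii).

So every block costs $O_A(g(\mu))$. In case (i) this follows from Eq. 9. In case (ii) it follows from the first bound of Eq. 10 when $\mu\le\lambda_j$, and from the second otherwise. The additional chain costs at most $1+24H/\kappa(\mu)=O_A(g(\mu))$. By Lemma 4, $L_\mu=O_A(g(\mu))$.

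*Lower bound.* Choose $j$ with $\mu\le\lambda_j<2\mu$. Regularity, Eq. 11 and the definition of $T_j$ give
$$g(\mu)\le2Ag(\lambda_j)\le2A^2\left(2+\frac{g(1)}{\mu}+T_j\right).$$
By Lemma 4, $R_\mu\ge\lceil g(1)/\mu\rceil$. By Lemmas 2–4, $R_\mu\ge R_{\lambda_j}\ge T_j/3$. Therefore $g(\mu)\le12A^2R_\mu\le12A^2L_\mu$. □

## 4 Examples

Theorems 2 and 4 reduce questions about the shape of a speed-up to checking inequalities. We illustrate this on the two questions of the introduction.

### 4.1 A Delayed Linear Phase

Fix $V\ge2$, $\Lambda\ge1$ and $H\ge1$, and let
$$\sigma(\lambda)=\begin{cases}\log(1+\lambda)&\text{if }\lambda\le\Lambda,\\ (\lambda/\Lambda)\log(1+\Lambda)&\text{if }\Lambda\le\lambda\le V\Lambda,\\ \kappa(\lambda)&\text{if }\lambda\ge V\Lambda.\end{cases}$$
The function $\sigma$ is nondecreasing, $\sigma(\lambda)/\lambda$ is nonincreasing, and $\log(1+\lambda)\le\sigma(\lambda)\le\kappa(\lambda)$. So $g=\max(1,H/\sigma)$ satisfies the hypotheses of Theorem 4(i) with $A=1$. Some exact problem therefore has speed-up $\Theta(\min(\sigma(\lambda),H))$.

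For $\Lambda=1$, this is the shape described in [17]. But the linear phase can be postponed to any interval $[\Lambda,V\Lambda]$, even though sequential learning meets the counting bound, $L_1=\Theta(\log M)$.

### 4.2 A Curve Separating the Two Settings

For $n\ge2$, let
$$g(\lambda)=\max\left(1,\ \min\left(\frac{n^2}{\log(1+\lambda)},\ \frac{n2^n}{\lambda}\right)\right).$$
This curve is 1-regular and satisfies Eq. 7 with $A=1$. It therefore occurs, up to constants, with $V=2$ and $\epsilon>0$.

Suppose that it occurs for an exact problem. Since $g(n2^n)=1$, the left side of Eq. 4 gives $\log M=O(Vn)$. The right side then gives $L_{2^n}=O(V)$, whereas $g(2^n)=\Theta(n)$. So $V=\Omega(n)$. Conversely, Theorem 4(i) applies with $V=n$, $H=n^2$ and $A=2$.

The same curve thus needs VC-dimension $\Theta(n)$ in one setting and at most 2 in the other. In exact problems, being easy at a large batch size constrains the curve at smaller ones.

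## 5 Discussion

Up to absolute constants, and for each $V\ge2$:

- the curves of general problems are the regular curves satisfying Eq. 7;
- the curves of exact problems are the regular curves satisfying Eq. 6 for some $H\ge\max(1,\log g(1))$;
- randomization does not change either set of curves.

For exact problems of bounded VC-dimension, including $V=1$, Eq. 5 leaves only one shape. The speed-up is linear until $\lambda$ is of order $\rho\log(1+\rho)$, where $\rho=L_1/\log M$. It is then logarithmic until a constant number of iterations remains. In other words, the queries that a sequential learner spends beyond the counting bound can always be parallelized.

These results concern noiseless labels and count oracle iterations only. The simulation uses the whole tree of the sequential algorithm, and the classes of Theorem 4 are built for the purpose. We leave open which curves occur for a fixed geometric family, and which occur for $V=1$ when $\epsilon>0$.
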